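# Parallel matrix factorization from a zero-filled start needs nearly $I^{N-1}$ samples for tensors of order $N\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** TMac completes a tensor by fitting low-rank factorizations to all of its mode unfoldings. In the experiments of Xu, Hao, Yin and Su, it needs fewer samples than square reshaping or completion of a single unfolding. We prove a lower bound for the rank-one case of their uniformly random test tensors, of size $I\times\cdots\times I$ and order $N\ge4$. TMac is given the correct rank and fixed positive weights, and starts from the zero-filled tensor and Gaussian factors. If the expected number of samples lies between $I^{(N+1)/2+\epsilon}$ and $I^{N-1}/\log^C I$, then with probability tending to one, every iterate has relative error at least $1-I^{-1/4}$. Square reshaping recovers the tensor exactly throughout this range. The cause is an energy barrier in the model, behind which the iterates are trapped forever.

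## 1. Introduction

Low-rank tensor completion asks for a tensor with low-rank unfoldings, given a few of its entries. Xu, Hao, Yin and Su [12] proposed to factorize all mode unfoldings in parallel and to couple the factorizations through one completed tensor. For their algorithm, TMac, they proved that limit points satisfy the KKT conditions. Their phase transition plots show it succeeding with fewer samples than three competitors: completion of one unfolding, the sum of nuclear norms, and square reshaping.

We ask how far these findings can be strengthened. Can stationarity be upgraded to recovery at low sampling rates, and does the advantage persist as the dimension grows? For order at least four and a zero-filled Gaussian start, both answers are negative already in rank one. The saving over a single unfolding is at most polylogarithmic, and square reshaping is better by a power of the dimension.

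The mechanism has two parts. When most fibers are unobserved, TMac first behaves like a power method for the diagonal matrix of squared slice norms. Each factor therefore concentrates on the heaviest slices. Next, because the observed entries are held fixed, the model penalizes factors that concentrate too much. The two effects balance on about $\sqrt I$ coordinates and create a well that the iterates cannot leave.

### 1.1. Notation

Tensors have order $N$ and side $I$. We write $Z_{(n)}$ for the mode-$n$ unfolding, $Z\times_n x$ for contraction with a vector in mode $n$, and $Z[i]$ for the slice with first index $i$. The norm $\|\cdot\|$ is Euclidean or Frobenius. Absolute values, products and inequalities of tensors are entrywise. For $x=(x_1,\dots,x_N)$, let $x^\circ=x_1\circ\cdots\circ x_N$ be the outer product.

Put $L=\log I$, with $I$ large. Positive constants $c,C$ depend only on $N$, the weights, and the constants $\epsilon,c_0$ below. The symbol $\tilde O(a)$ denotes a quantity bounded in modulus by $CL^{C'}a$, where $C'$ depends only on $N$.

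### 1.2. Problem formulation

Each entry of $M$ is observed independently with probability $p$. Let $\Omega$ be the observed set, $\chi$ its indicator tensor, and $B=\mathcal P_\Omega M$. For fixed weights $\alpha_n>0$ with $\sum_n\alpha_n=1$, the model of [12] is
$$\min\ f(X,Y,Z)=\sum_{n=1}^N\frac{\alpha_n}2\|X_nY_n-Z_{(n)}\|^2\quad\text{subject to }\mathcal P_\Omega Z=B.\tag{1}$$
We take all ranks equal to one, so $X_n$ is a column and $Y_n$ is a row. TMac iterates
$$\begin{aligned}X_n^{k+1}&=Z^k_{(n)}(Y_n^k)^\top,& Y_n^{k+1}&=(X_n^{k+1})^\dagger Z^k_{(n)},\\ M^{k+1}&=\textstyle\sum_n\alpha_n\,\mathrm{fold}_n(X_n^{k+1}Y_n^{k+1}),& Z^{k+1}&=B+\mathcal P_{\Omega^c}M^{k+1},\end{aligned}\tag{2}$$
and reports $M^k$. The weights appear in the $Z$-update because it is the exact block minimizer. Algorithm 1 of [12] leaves the feasible start open. We use the *zero-filled Gaussian start*: $Z^0=B$, and the entries of the $Y_n^0$ are standard Gaussian, independent of each other and of the data.

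The tensors we study are $M=u_1\circ\cdots\circ u_N$ with $u_n\in[-1,1]^I$. Writing $z_n(i)=1-u_n(i)^2$, we assume
$$c_0sI\le\#\{i:z_n(i)\le s\}\le sI/c_0\qquad\text{for all }n\text{ and }I^{-1/2}\le s\le1.\tag{3}$$
Thus $\|u_n\|^2\ge cI$, and $M$ has bounded coherence.

### 1.3. Related work

The closest lower bound is due to Mu, Huang, Wright and Goldfarb [7], following Oymak et al. [8]. They show that the sum of nuclear norms needs order $I^{N-1}$ Gaussian measurements. Their argument uses convexity and rotational invariance, neither of which is available for (2). We know of no earlier sample lower bound for TMac beyond those that hold for every method.

It is well known that the diagonal dominates the Gram matrix of a long, sparsely sampled matrix. Florescu and Perkins [4] show that this localizes singular vectors, and the methods in [6, 11] correct the diagonal for this reason. That observation motivates the first part of our proof. It does not imply failure of TMac, which keeps refilling the missing entries and may run indefinitely.

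Cai et al. [1] discuss heuristically why random starts are difficult for gradient descent in tensor completion. Tanner, Thompson and Vary [10] exhibit divergence of matrix completion algorithms on ill-posed instances. Our instances are well posed, and rank-one completion has efficient algorithms (see the discussion in [9]). The discrepancy and dyadic arguments below are standard for sparse random graphs and tensors [3, 5].

### 1.4. Organization

Section 2 states the lower bound. Section 3 expands and estimates the iterates. Section 4 shows that they enter a well and stay there. Section 5 discusses the scope of the result.

## 2. Phase transition

**Theorem 2.1.** *For each $N\ge4$ there is a constant $C_*$ with the following property. Fix positive weights and $\epsilon,c_0>0$. Let $M$ satisfy (3), and let*
$$I^{-(N-1)/2+\epsilon}\le p\le\frac1{I\log^{C_*}I}.\tag{4}$$
*With probability tending to one as $I\to\infty$:*

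*(i) TMac with ranks one and the zero-filled Gaussian start satisfies*
$$\min\{\|M^k-M\|,\ \|Z^k-M\|\}\ge(1-I^{-1/4})\|M\|\qquad\text{for every }k\ge1.$$

*(ii) The rank-one model (1), whose global minimum is zero, has a local minimizer with $f>0$ and $\|Z-M\|\ge(1-I^{-1/4})\|M\|$.*

For comparison we use a theorem of Chen [2, Theorem 1]. Suppose an $n_1\times n_2$ matrix of rank $r$ has standard incoherence parameter $\mu_0$, and $p\ge C\mu_0r\log^2(n_1+n_2)/\min(n_1,n_2)$. Then it is the unique minimum nuclear norm completion with probability tending to one.

**Corollary 2.2.** *Let $N\ge4$, and let $M$ be a nonzero multiple of an outer product of vectors with independent entries uniform on $[-\frac12,\frac12]$. This is the rank-one case of the ensemble in [12, Section 2.2]. Under (4), with probability tending to one, the conclusions of Theorem 2.1 hold, while nuclear norm minimization of the square reshaping recovers $M$ exactly.*

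*Proof.* Scaling $M$ scales $M^k$ and $Z^k$ by the same factor, so we may take $u_n(i)$ uniform on $[-1,1]$. Then $\mathbb P(z_n(i)\le s)=1-\sqrt{1-s}\in[s/2,s]$. Chernoff's bound at dyadic $s$ gives (3). The $I^{\lfloor N/2\rfloor}\times I^{\lceil N/2\rceil}$ reshaping has rank one and bounded $\mu_0$. Since $p\ge I^{-\lfloor N/2\rfloor+\epsilon}$, Chen's theorem applies. ∎

For $N=4$, TMac thus fails from $I^{5/2+\epsilon}$ to $I^3/\log^{C_*}I$ samples, whereas $O(I^2\log^2I)$ suffice for square reshaping. For every $N$, Chen's theorem also shows that $O(I^{N-1}\log^2I)$ samples suffice for a single unfolding.

## 3. Algorithm and sampling estimates

### 3.1. Parameters and the sampling pattern

We may assume $\epsilon\le1/4$. Set
$$\eta=\frac{\epsilon}{10N},\quad T=\lfloor I^{1/2-\eta}\rfloor,\quad\Delta=I^{-1/2+2\eta},$$
$$d=pI^{N-1},\quad\tau=pI^{N/2},\quad\delta=\sqrt{pI}+I^{-\eta}.$$
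Then $d\ge I^{3/2+\epsilon}$, $pd\ge I^{2\epsilon}$ and $\tau\le\delta\sqrt d$. No exponent hidden in $\tilde O$ will depend on $C_*$. We can therefore choose $C_*$ so that each of the finitely many terms $\tilde O(\delta)$ below is at most $L^{-4}$.

Define
$$d_n=p\prod_{m\ne n}\|u_m\|^2\in[cd,d],\qquad G_n=B_{(n)}B_{(n)}^\top/d_n,\qquad D_n=\mathrm{diag}(u_n(i)^2).$$
For $1\le k\le T$, put
$$\sigma_k=\sqrt{k/I},\qquad h_k=\sigma_k/k=(kI)^{-1/2},\qquad\varphi_{n,k}(i)=\frac{\sigma_k}{1+kz_n(i)}.$$
The vector $\varphi_{n,k}$ will be an envelope for the $k$th iterate. Note that $\sigma_k^2\le\delta/k$ and $\sigma_k^{2(N-1)}\le p\le\sigma_k^2$. Summing (3) over dyadic scales gives
$$\|\varphi_{n,k}\|_\infty\le\sigma_k,\quad\|\varphi_{n,k}\|\le C,\quad\|\varphi_{n,k}\|_1\le CL/\sigma_k,\quad z_n\varphi_{n,k}\le h_k.\tag{5}$$
If $|j-k|\le m$, then $\sigma_j,h_j,\varphi_{n,j}$ are within a factor $\sqrt{1+m}$ of $\sigma_k,h_k,\varphi_{n,k}$.

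Whenever $X_n^k\neq0$, write $x_n^k=X_n^k/\|X_n^k\|$.

**Lemma 3.1.** *With probability tending to one, the following hold.*

*(a) Let $\emptyset\ne S\subseteq[N]$, $k\le T$, and $v_n\in\{\mathbf 1,\varphi_{n,k},\varphi_{n,k}^2\}$ for $n\in S$. Every entry of the contraction of $\chi$ with these vectors is at most $2p\prod\|v_n\|_1+CL\prod\|v_n\|_\infty$. In particular, fibers contain at most $CL$ observations, slices at most $Cd$, and sets with two fixed indices at most $Cd/I$.*

*(b) Distinct rows of $\chi_{(n)}$ have at most $3pd$ common ones. Distinct rows of any $I^2\times I^{N-2}$ unfolding of $\chi$ have at most $2pd/I+CL$. Also $G_n(i,i)=u_n(i)^2+\tilde O(d^{-1/2})$.*

*(c) For all $S_1,\dots,S_N\subseteq[I]$, with $s=\max_n|S_n|$,*
$$\tfrac12p\textstyle\prod|S_n|-CLs\le|\Omega\cap\prod S_n|\le2p\prod|S_n|+CLs.$$

*(d) We have $\|x_n^1\|_\infty\le L/\sqrt I$. For each $k\le T$, the squared norm of $x_n^1$ on $J_{n,k}=\{i:z_n(i)\le1/(2k)\}$ is at least $c/k$.*

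*Proof.* Parts (a) and (b) concern polynomially many sums of independent bounded variables. They follow from Bernstein's inequality and a union bound. In (c), each inequality fails with probability at most $e^{-cCLs}$, and there are at most $(I+1)^{Ns}$ tuples of sets for each $s$.

By (a) and (b),
$$|G_n(i,j)|\le Cp\ \ (i\ne j),\qquad\|G_n-D_n\|_{\rm op}=\tilde O(\delta),\qquad\|\chi_{(n)}\|_{\rm op}\le C\sqrt d.\tag{6}$$
Given $\Omega$, the vector $g=X_n^1/\sqrt{d_n}$ is centered Gaussian with covariance $G_n$. With high probability, $\|g\|^2\le2I$ and $\|g\|_\infty\le C\sqrt L$. On $J_{n,k}$ the covariance is at least $\frac13\mathrm{Id}$, and $|J_{n,k}|\ge cI/k\ge c\sqrt I$. The chi-squared lower tail gives $\|g|_{J_{n,k}}\|^2\ge cI/k$ for all $k\le T$. Taking $k=1$ shows $\|g\|^2\ge cI$, and (d) follows. ∎

We work on this event from now on. Everything that follows is deterministic.

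### 3.2. Expansion of the iterates

For unit vectors $x=(x_1,\dots,x_N)$, let $P_n$ apply $x_nx_n^\top$ in mode $n$. Define
$$\mathcal L=\mathrm{Id}-\sum_n\alpha_nP_n,\qquad F(x,Z)=\langle Z,\mathcal LZ\rangle=\sum_n\alpha_n\|Z-P_nZ\|^2.$$
If each $X_n$ is a multiple of $x_n$, then $F(x,Z)\le2f(X,Y,Z)$, with equality for the optimal $Y$. The fiber bound in Lemma 3.1(a) gives
$$\|\mathcal P_\Omega P_n\|_{\rm op}=\|P_n\mathcal P_\Omega\|_{\rm op}\le C\sqrt L\,\|x_n\|_\infty.\tag{7}$$

Let $P_n^k$ correspond to $x_n^k$, and put $A^k=\sum_n\alpha_nP_n^k$. As long as the factors are nonzero, (2) says that $M^k=A^kZ^{k-1}$ and
$$x_n^{k+1}\ \text{ is a positive multiple of }\ Z^k_{(n)}(Z^{k-1}_{(n)})^\top x_n^k.\tag{8}$$
Put $W^0=B$ and $W^k=B-\mathcal P_\Omega M^k$. Then $Z^k=W^k+A^kZ^{k-1}$. Since TMac decreases $f$,
$$\|W^k\|^2\le F(x^k,Z^{k-1})\le\|B\|^2.$$

Unrolling the recursion expresses $Z^k$ as a sum over *words* $(n_1,\dots,n_\ell)\in[N]^\ell$, $0\le\ell\le k$, of the terms
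$$\alpha_{n_1}\cdots\alpha_{n_\ell}\;P^k_{n_1}P^{k-1}_{n_2}\cdots P^{k-\ell+1}_{n_\ell}\,W^{k-\ell}.\tag{9}$$
Call $\alpha_{n_1}\cdots\alpha_{n_\ell}$ the weight. Up to a scalar of modulus at most one, the operator in (9) acts as $x_n'(x_n'')^\top$ in each mode $n$ occurring in the word. Here $x_n'$ comes from the leftmost occurrence of $n$, and $x_n''$ from the rightmost.

A word is *full* if it contains every letter, and *partial* otherwise. The words of length $\ell$ have total weight one. The partial ones among them have total weight at most $N(1-\min\alpha_n)^\ell$.

For $k\le T$, we discard the partial words longer than $L^2$. We also discard the full words that miss a letter among their first $\lfloor L^2\rfloor$, or among their last $\lfloor L^2\rfloor$, positions. The discarded terms have total norm $O(e^{-cL^2})$. This is smaller than every power of $1/I$ and is absorbed in all estimates below. Geometric tails are truncated in the same way.

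An index in $[k-L^2-1,k]$, or an iterate with such an index, is called *recent* at time $k$. The next two lemmas assume the envelope bound
$$|x_n^j|\le L^2\varphi_{n,j}\qquad\text{for all }n\text{ and }1\le j\le k.\tag{$E_k$}$$
Write $\Phi_j=\varphi_{1,j}\circ\cdots\circ\varphi_{N,j}$. In bounds on $W^0$, the index $0$ is read as $1$.

**Lemma 3.2.** *Assume $(E_k)$ with $k\le T$, and let $j\le k$. Then*
$$W^j=B+U^j+V^j,\qquad|U^j|\le\tilde O(\sigma_j^2)\chi,\qquad|V^j|\le\tilde O(\tau)\chi\Phi_j.$$
*The full words in $Z^j$ sum to a combination of outer products of iterates recent at time $j$, whose coefficients have absolute sum $\tilde O(\tau)$. Every complete contraction of $W^j$ with iterates at most $L^2+1$ steps from $j$, and of index at most $k$, is $\tilde O(\tau)$.*

*Proof.* We use induction on $j$, assuming only the weaker bound
$$|W^l|\le\chi\,(2+I^{1/4}\tau\Phi_l)\qquad(l<j).$$
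The conclusion implies this bound for $l=j$, so the hidden constants do not grow during the induction.

Consider a nonempty partial word with letter set $S$, and write $\sigma=\sigma_j$. By Lemma 3.1(a), its term without the weight is bounded entrywise by
$$\tilde O\big(\sigma^{|S|}(p\sigma^{-|S|}+\sigma^{|S|})\big)+\tilde O\big(I^{1/4}(p+\sigma^{2|S|})\big)\tau\Phi_j\le\tilde O(\sigma^2)+\tau\Phi_j.$$
These words have bounded total weight.

A complete contraction of $W^l$ with iterates near time $l$ is at most
$$\tilde O\big(p\sigma_l^{-N}+\sigma_l^N+I^{1/4}\tau(p+\sigma_l^{2N})\big)=\tilde O\big(\tau l^{-N/2}+I^{1/4}p\tau\big).$$
The sum of these bounds over $l\le T$ is $\tilde O(\tau)$. This proves the assertions about contractions and full words. In particular, the full words contribute at most $\tilde O(\tau)\Phi_j$ entrywise. Finally, $W^j-B$ is minus the restriction to $\Omega$ of the sum of the nonempty words. ∎

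We state the next estimates for mode 1. They hold in every mode by symmetry. Define
$$H^k=Z^{k-1}\times_1x_1^k,\qquad y_n^1=x_n^1,\qquad y_n^k=x_n^k+\alpha_n\langle x_n^k,x_n^{k-1}\rangle y_n^{k-1}.$$

**Lemma 3.3.** *Assume $(E_k)$ with $k\le T$. Let $W$ be $B$ or a recent $W^j$, and let $V$ be a recent $V^j$. Let primed vectors be recent iterates of the appropriate modes. For all $i$ and $n\ne1$,*
$$\|V[i]\|+\|V\times_1x'\|=\tilde O(\delta\sqrt d\,h_k),\tag{10}$$
$$\|W[i]\|+\|W\times_1x'\|=\tilde O(\sqrt d),\tag{11}$$
$$\|W[i]\times_nx'\|=\tilde O(\sqrt{d/I}),\tag{12}$$
$$\|W\times_1x'\times_nx''\|=\tilde O(\delta\sqrt d/k),\tag{13}$$
$$\langle W[i],x_2'\circ\cdots\circ x_N'\rangle=\tilde O(\sqrt d\,h_k).\tag{14}$$
*Moreover, $\|H^k\|=\tilde O(\sqrt d)$, and*
$$\|H^k-B\times_1y_1^k\|+\|H^k\times_nx_n^k\|=\tilde O(\delta\sqrt d).\tag{15}$$

*Proof.* Write $\sigma=\sigma_k$. Lemmas 3.1(a) and 3.2 give $\|V[i]\|=\tilde O(\tau\sigma\sqrt p)$ and $\|V\|=\tilde O(\tau\sqrt p)$. By (7), $\|V\times_1x'\|=\tilde O(\tau\sigma\sqrt p)$ as well. Since
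$$\tau\sigma\sqrt p=\sqrt d\,(pI)\,\sigma/\sqrt I\le\delta\sqrt d\,h_k,$$
we obtain (10). This also bounds the contribution of $V$ to (11)–(14). The rest of $W$ is at most $2\chi$ in modulus, so it remains to treat $\chi$ with nonnegative vectors.

Estimate (11) follows from the slice counts and (6). For (12), Cauchy–Schwarz along each fiber gives $\|\chi[i]\times_n|x'|\|^2\le CL\cdot Cd/I$. For (13), bound the squared norm by the largest entry times the sum of the entries. By Lemma 3.1(a), this is
$$\tilde O\big((p\sigma^{-2}+\sigma^2)\,pI^{N-2}\sigma^{-2}\big)=\tilde O\big(d\,pI/k^2+d/I\big)=\tilde O(\delta^2d/k^2).$$
For (14), the same lemma gives $\tilde O(p\sigma^{-(N-1)})=\tilde O(\sqrt{dp}\,k^{-(N-1)/2})=\tilde O(\sqrt d\,h_k)$.

Now split the terms of $H^k$ according to the letters other than 1 in their words.

* **Type 0: no other letter occurs.** These terms sum to $\sum_\ell a_\ell\,W^{k-1-\ell}\times_1x_1^{k-\ell}$, where $|a_\ell|\le\alpha_1^\ell$ and $\sum_\ell a_\ell x_1^{k-\ell}=y_1^k$. Replacing each $W$ by $B$ costs $\tilde O(\delta\sqrt d)$, by (6), (10) and Lemma 3.2.
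* **Type I: some but not all of $2,\dots,N$ occur.** These words have bounded total weight. Each term, without its weight, has norm bounded by (13).
* **Type II: all of $2,\dots,N$ occur.** By Lemma 3.2, these terms form a combination of recent products $x_2'\circ\cdots\circ x_N'$ with absolute coefficient sum $\tilde O(\tau)$.

Together with (11), (13) and $\tau\le\delta\sqrt d$, this proves the remaining assertions. ∎

## 4. Convergence analysis

The well is described by the function and level
$$\Psi(x)=\sum_n\Big(\sum_iz_n(i)x_n(i)^2+\|x_n\|_4^4\Big),\qquad F_*=\|B\|^2-\sum_n\beta_nd_n,$$
where $\beta_n=\alpha_n/(1-\alpha_n)$. We show that after $T$ iterations, $\Psi$ is much smaller than $\Delta$ and $F$ is at most $F_*+o(d\Delta)$. We then show that $F\ge F_*+cd\Delta$ wherever $\Psi=\Delta$.

### 4.1. Entering the well

Fix a mode and suppress its index. Say that $(R_j)$ holds in this mode if
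$$d_n^{-1}Z^j_{(n)}(Z^{j-1}_{(n)})^\top x^j=Dy^j+\theta_jx^j+e^j,\tag{$R_j$}$$
for some $\theta_j,e^j$ with
$$|\theta_j-\alpha\langle y^j,Dy^j\rangle|\le L^{-4},\qquad\|e^j\|_\infty\le L^{-4}h_j.$$

**Lemma 4.1.** *Let $k\le T$, and suppose $(R_j)$ holds for $1\le j<k$. Then $x^1,\dots,x^k$ are well defined, and*
$$|x^j|\le L^2\varphi_j\quad(j\le k),\qquad\|x^{j+1}-x^j\|_\infty=\tilde O(h_j)\quad(j<k).$$

*Proof.* Let $\nu_j$ be the norm of the vector in $(R_j)$, and put $\gamma_{j+1}=\langle x^{j+1},x^j\rangle$. We prove by induction that
$$c\le\theta_j\le\nu_j\le C,\qquad\gamma_{j+1}>0\qquad(j<k),\tag{16}$$
and that, for $j\le k$,
$$x^j=q_j(D)x^1+\tilde x^j,\quad\|\tilde x^j\|\le C/L,\quad g_j:=q_j(1)\ge\sqrt j/L^2,\quad|x^j|\le L^2\varphi_j.\tag{17}$$
Here $q_j$ is a polynomial of degree less than $j$ with nonnegative coefficients. For $k=1$, use Lemma 3.1(d).

*Positivity.* Assume these statements with $k-1$ in place of $k$, and let $j=k-1$. By (17), $\langle x^l,Dx^{l'}\rangle\ge-O(1/L)$ for $l,l'\le j$. Since $q_j$ is nondecreasing on $[0,1]$, the fraction of the squared norm of $q_j(D)x^1$ on $J_1$ is at least that of $x^1$. Hence $\langle x^j,Dx^j\rangle\ge c$.

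We have $y^j=\sum_\ell a_\ell x^{j-\ell}$ with $a_0=1$ and $0\le a_\ell\le\alpha^\ell$. Therefore $\langle x^j,Dy^j\rangle$, $\langle y^j,Dy^j\rangle$ and $\theta_j$ are all bounded below by a positive constant. Taking the inner product of $(R_j)$ with $x^j$, and using $\|e^j\|\le L^{-4}$, shows that $\nu_j>0$ and $\nu_j\gamma_{j+1}\ge\theta_j$. The upper bounds follow from $\|y^j\|\le1/(1-\alpha)$. This proves (16).

*Propagation of errors.* Define polynomials in $w$ by $q_{j,j}=r_{j,j}=1$ and
$$\nu_lq_{l+1,j}=w\,r_{l,j}+\theta_lq_{l,j},\qquad r_{l+1,j}=q_{l+1,j}+\alpha\gamma_{l+1}r_{l,j}.$$
Their coefficients are nonnegative. With $q_k=q_{k,1}$, linearity gives
$$\tilde x^k=\sum_{j=2}^kq_{k,j}(D)e^{j-1}/\nu_{j-1}.$$
Since $r_{j,1}(1)\ge g_j$, we have $g_k\ge q_{k,j}(1)g_j$. Also $g_k\ge cg_{k-1}$.

Fix $j$ and $w\in[0,1]$. The ratios $a_l=q_{l,j}(w)/q_{l,j}(1)$ and $b_l=r_{l,j}(w)/r_{l,j}(1)$ satisfy
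$$a_{l+1}=\pi_lwb_l+(1-\pi_l)a_l,\qquad b_{l+1}=\pi_l'a_{l+1}+(1-\pi_l')b_l,$$
where $(1+\theta_l)^{-1}\le\pi_l\le1$ and $(1+\alpha\nu_l)^{-1}\le\pi_l'\le1$. Thus $\max(a_l,b_l)$ contracts by a factor $1-c(1-w)$ at each step, and
$$q_{k,j}(w)\le e^{-c(k-j)(1-w)}g_k/g_j.$$
Using $g_j\ge c\sqrt j/L^2$ for $j\le k$, we obtain
$$|\tilde x^k(i)|\le\frac{Cg_k}{L^2\sqrt I}\sum_{j=2}^k\frac{e^{-c(k-j)z(i)}}j\le\frac CL\,\frac{g_k}{\sqrt k}\,\varphi_k(i).$$
For the last inequality, split the sum at $k/2$. Lemma 3.1(d) similarly gives $|q_k(D)x^1|\le CL(g_k/\sqrt k)\varphi_k$.

Since $\|x^k\|=1$ and $\|\varphi_k\|\le C$, it follows that $g_k\ge\sqrt k/L^2$. On the other hand, $q_k(w)\ge w^kg_k\ge g_k/2$ when $w\ge1-1/(2k)$. So Lemma 3.1(d) gives $\|q_k(D)x^1\|\ge cg_k/\sqrt k$. This dominates $\|\tilde x^k\|$, whence $g_k\le C\sqrt k$. Now (17) follows.

*Slow motion.* We have $|y^j|\le\tilde O(1)\varphi_j$. By (5),
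$$\nu_jx^{j+1}=y^j+\theta_jx^j+v^j,\qquad\|v^j\|_\infty=\tilde O(h_j).$$
Write $a\wedge b=ab^\top-ba^\top$. Then $x^1\wedge y^1=0$, and
$$x^{j+1}\wedge y^{j+1}=\frac{\alpha\gamma_{j+1}}{\nu_j}\big(\theta_j\,x^j\wedge y^j+v^j\wedge y^j\big).$$
The multiplier of $x^j\wedge y^j$ is at most $\alpha<1$. Hence
$$|(x^j\wedge y^j)(i,l)|\le\tilde O(h_j)\big(\varphi_j(i)+\varphi_j(l)\big).$$
Multiplying this matrix by $x^j$ and using (5) gives $\|y^j-\langle y^j,x^j\rangle x^j\|_\infty=\tilde O(h_j)$. Also $\|\langle v^j,x^j\rangle x^j\|_\infty=\tilde O(h_j)$. Projecting the recursion orthogonally to $x^j$ therefore yields
$$\|x^{j+1}-\gamma_{j+1}x^j\|_\infty=\tilde O(h_j).$$
Finally, $1-\gamma_{j+1}\le1-\gamma_{j+1}^2\le\tilde O(Ih_j^2)=\tilde O(1/j)$, and $\|x^j\|_\infty/j=\tilde O(h_j)$. ∎

**Lemma 4.2.** *$(R_k)$ holds in every mode for every $k<T$.*

*Proof.* Suppose it holds in every mode before time $k$. Lemma 4.1 supplies $(E_k)$, so Lemma 3.3 applies. Consider mode 1, and write $h=h_k$ and $\sigma=\sigma_k$. We must compute $\langle Z^k[i],H^k\rangle$. We divide the words of $Z^k$ into three classes.

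*The empty word.* Pair $W^k[i]$ with the three types of terms in $H^k$.

In a type 0 pairing, replace both copies of $W$ by $B$. Terms involving $V$ cost $\tilde O(\delta dh)$, by (10) and (11). By Lemma 3.1(b), the remaining terms involving $U$ cost at most
$$\tilde O(\sigma^2)\big(\chi_{(1)}\chi_{(1)}^\top|x'|\big)(i)=\tilde O\big(\sigma^2(d\sigma+pd/\sigma)\big)=\tilde O(\delta dh).$$
What remains is $d_1(G_1y_1^k)(i)$.

A type I term contains a rank-one operator in some mode $n\ne1$. Its pairing is bounded by the product of (12) and (13), which is $\tilde O(\delta dh)$. By (14), the type II terms contribute $\tilde O(\tau\sqrt d\,h)=\tilde O(\delta dh)$.

*Nonempty words without the letter 1.* These have bounded total weight. Each contains a rank-one operator in some mode $n\neq1$, so the $i$th slice of its term has norm bounded by (12). Its pairing with a type 0 or type I term is again bounded by the product of (12) and (13). Its pairing with a type II product is bounded by (14). The total is $\tilde O(\delta dh)$.

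*Words containing the letter 1.* Group these by the number $m$ of letters before the leftmost 1. With $\hat A^j=\sum_{n\ne1}\alpha_nP_n^j$, they contribute $\sum_mb_mx_1^{k-m}(i)$, where
$$b_m=\alpha_1\big\langle\hat A^k\cdots\hat A^{k-m+1}H^{k-m},H^k\big\rangle.$$
By (15) and (6),
$$b_0=\alpha_1\|H^k\|^2=\alpha_1d_1\langle y_1^k,D_1y_1^k\rangle+\tilde O(\delta d).$$
For $m\ge1$, move $\hat A^k$ onto $H^k$ and use (15). This gives $|b_m|\le(1-\alpha_1)^m\tilde O(\delta d)$. By the slow motion in Lemma 4.1, replacing every $x_1^{k-m}$ by $x_1^k$ costs $\tilde O(\delta dh)$. Set $\theta_k=\sum_mb_m/d_1$.

It remains to replace $G_1$ by $D_1$. By Lemma 3.1(b) and (6),
$$\|(G_1-D_1)y_1^k\|_\infty=\tilde O(d^{-1/2}\sigma+p/\sigma)=\tilde O(\delta h).$$
Thus $(R_k)$ holds with errors $\tilde O(\delta)$ and $\tilde O(\delta h)$, as required. ∎

**Lemma 4.3.** *We have $\Psi(x^T)=\tilde O(1/T)$ and $F(x^T,Z^{T-1})\le F_*+\tilde O(d/T)$.*

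*Proof.* By Lemmas 4.1 and 4.2, $(E_T)$ holds. So (5) gives $\Psi(x^T)=\tilde O(1/T+T/I)=\tilde O(1/T)$.

Write $x=x^T$ and $Z=Z^{T-1}$, and let $P_n$ and $\mathcal L$ correspond to $x$. Put $\bar Z=B+\sum_n\beta_nP_nB$. We claim that
$$Z=\bar Z+sx^\circ+Q,\qquad\|Q\|^2=\tilde O(d/T),\tag{18}$$
for some scalar $s$.

Every recent iterate is within Euclidean distance $\tilde O(T^{-1/2})$ of the corresponding $x_n$, by Lemma 4.1. For recent $j$, (7) and Lemma 3.3 give
$$\|W^j-B\|=\|\mathcal P_\Omega M^j\|=\tilde O(\sigma_T\sqrt d)=\tilde O(\sqrt{d/T}).$$
Since $\|B_{(n)}\|_{\rm op}\le C\sqrt d$ and $\sum_{\ell\ge1}\alpha_n^\ell=\beta_n$, the words with at most one distinct letter sum to $\bar Z$, up to an error of norm $\tilde O(\sqrt{d/T})$. The other partial words are bounded by (13). By Lemma 3.2, the full words sum to a multiple of $x^\circ$, up to $\tilde O(\tau/\sqrt T)$. This proves (18).

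A direct calculation gives
$$\mathcal L\bar Z=B-E,\qquad E=\sum_{m\ne n}\alpha_m\beta_nP_mP_nB.$$
Using $\langle Z,B\rangle=\|B\|^2$ and $\mathcal Lx^\circ=0$, we get
$$\begin{aligned}F(x,Z)&=2\langle Z,\mathcal L\bar Z\rangle-\langle\bar Z,\mathcal L\bar Z\rangle+\langle Q,\mathcal LQ\rangle\\&=\|B\|^2-\sum_n\beta_n\|P_nB\|^2+\langle\bar Z-2Z,E\rangle+\langle Q,\mathcal LQ\rangle.\end{aligned}$$
We have $\|P_n(\bar Z-2Z)\|=\tilde O(\sqrt d)$ by Lemma 3.3, and $\|P_mP_nB\|=\tilde O(\sqrt d/T)$ by (13). So the last two terms are $\tilde O(d/T)$. Finally,
$$\|P_nB\|^2=d_n\langle x_n,G_nx_n\rangle\ge d_n\big(1-\Psi(x)-\tilde O(d^{-1/2})-Cp\|x_n\|_1^2\big)=d_n-\tilde O(d/T).\qquad∎$$

### 4.2. The barrier

The next lemma holds simultaneously for all factors in the well, including those that depend on $\Omega$.

**Lemma 4.4.** *Let $x$ be a tuple of unit vectors with $\Psi(x)\le\Delta$. Then*
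$$\|x_n\|_1^2=\tilde O(I\Delta),\qquad\|\mathcal P_\Omega x^\circ\|^2\ge cp,\tag{19}$$
*and every $Z$ with $\mathcal P_\Omega Z=B$ satisfies*
$$F(x,Z)\ge F_*+cd\,\Psi(x)-\tilde O(\delta)\,d\Delta.\tag{20}$$

*Proof.* By Cauchy–Schwarz and (3),
$$\|x_n\|_1^2\le\sum_i(z_n(i)+\Delta)x_n(i)^2\cdot\sum_i\frac1{z_n(i)+\Delta}\le CLI\Delta.$$
Let $v_n=\min(x_n^2,\Delta)$. Since $x_n^2-v_n\le x_n^4/(4\Delta)$, we have $3/4\le\|v_n\|_1\le1$. Integrating the lower bound of Lemma 3.1(c) over the level sets of the $v_n$ gives
$$\|\mathcal P_\Omega x^\circ\|^2\ge\tfrac12p(3/4)^N-CL\Delta^{N-1}\ge cp.$$
This proves (19).

*Correlation with the data.* Entries of the $x_n$ of modulus below $I^{-N}$ contribute $O(p)$ to $\langle\chi,|x^\circ|\rangle$. Split the other entries of each $|x_n|$ into $O(L)$ dyadic classes. Choose one class in each mode, of size $s_n$ and height $\lambda_n$, and suppose that $s_1$ is the largest size. By Lemma 3.1(c) and the fiber bound, their product contains at most
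$$2p\prod_ns_n+CL\min\Big(s_1,\prod_{n>1}s_n\Big)\le2p\prod_ns_n+CL\,s_1^{3/4}\prod_{n>1}s_n^{1/4}$$
observations. We have $\lambda_ns_n^{1/4}\le C\Delta^{1/4}$, and
$$\lambda_1s_1^{3/4}\le C(\|x_1\|_1\|x_1\|)^{1/2}=\tilde O((I\Delta)^{1/4}).$$
Summing over classes gives $\langle\chi,|x^\circ|\rangle=\tilde O\big(p(I\Delta)^{N/2}+I^{1/4}\Delta^{N/4}\big)$. Since $N\ge4$ and $pd\ge I^{2\epsilon}$,
$$\frac{\langle\chi,|x^\circ|\rangle^2}p=d\Delta\cdot\tilde O\Big(I\Delta^{N-1}+\frac{I^{1/2}\Delta^{N/2-1}}{pd}\Big)=\tilde O(\delta)\,d\Delta.\tag{21}$$

*Duality.* The projections $P_n$ commute. On the joint eigenspace where $P_n=1$ exactly for $n\in S$, the operator $\mathcal L$ equals $1-\sum_{n\in S}\alpha_n$. Its kernel is therefore spanned by $x^\circ$, and
$$\mathcal L^\dagger\preceq K:=\mathrm{Id}+\sum_n\beta_nP_n+C\sum_{m<n}P_mP_n.$$
For every $V$ supported on $\Omega$ and orthogonal to $x^\circ$, completing the square gives
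$$F(x,Z)\ge\Lambda(V):=2\langle V,B\rangle-\langle V,KV\rangle.\tag{22}$$

Define $\xi(\omega)=\sum_n\beta_nx_n(\omega_n)^2$ and $V_0=B/(1+\xi)$. Separating the diagonal of each $x_nx_n^\top$ gives $\mathcal P_\Omega KV_0=B+R$, where
$$R=\sum_n\beta_nR_n+C\sum_{m<n}\mathcal P_\Omega P_mP_nV_0.$$
In mode-$n$ coordinates,
$$R_n(i,\omega)=\chi(i,\omega)\,x_n(i)\sum_{j\ne i}x_n(j)V_0(j,\omega).$$
Since $|V_0|\le\chi$, Lemma 3.1(a),(b) yields
$$|\langle V_0,R_n\rangle|\le3pd\|x_n\|_1^2,\qquad\|R_n\|^2\le CLpd,$$
$$\|P_mP_nV_0\|^2\le Cd/I+(2pd/I+CL)\|x_m\|_1^2\|x_n\|_1^2.$$
By (19) and $d\ge I^{3/2+\epsilon}$, each right-hand side is $\tilde O(\delta)d\Delta$. Hence so are $|\langle V_0,R\rangle|$ and $\|R\|^2$.

To enforce orthogonality, take $V=V_0-V_1$, where
$$V_1=\frac{\langle V_0,x^\circ\rangle}{\|\mathcal P_\Omega x^\circ\|^2}\,\mathcal P_\Omega x^\circ.$$
By (19) and (21), $\|V_1\|^2=\tilde O(\delta)d\Delta$. Therefore
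$$\begin{aligned}\Lambda(V)&=\langle V_0,B\rangle-\langle V_0,R\rangle+2\langle V_1,R\rangle-\langle V_1,KV_1\rangle\\&\ge\sum_\omega\frac{B(\omega)^2}{1+\xi(\omega)}-\tilde O(\delta)d\Delta.\end{aligned}$$

Now use $1/(1+\xi)=1-\xi+\xi^2/(1+\xi)$, the bound $\xi\le C$, and the diagonal estimate in Lemma 3.1(b). The last sum is at least
$$F_*+cd\sum_{n,i}\Big(z_n(i)x_n(i)^2+(1-z_n(i))x_n(i)^4\Big)-\tilde O(\sqrt d).$$
For $z\in[0,1]$ and $|a|\le1$, we have $za^2+(1-z)a^4\ge\frac12(za^2+a^4)$. Also $\sqrt d\le\delta d\Delta$. Together with (22), this proves (20). ∎

### Proof of Theorem 2.1

By Lemma 4.4 there is a constant $c_1>0$ such that $F(x,Z)\ge F_*+c_1d\Delta$ whenever $\Psi(x)=\Delta$ and $Z$ is feasible. Call a feasible triple $(X,Y,Z)$ *low* if $2f<F_*+c_1d\Delta$. Since $1/T=O(I^{-\eta}\Delta)$, Lemma 4.3 shows that $(X^T,Y^T,Z^{T-1})$ is low and that $\Psi(x^T)<\Delta$.

Consider any continuous path of low triples starting there. We claim that no $X_n$ vanishes along it, and that the normalized factors always satisfy $\Psi<\Delta$. As long as no factor vanishes, $\Psi$ is continuous. It cannot equal $\Delta$, because $F\le2f$.

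Suppose there is a first time at which some $X_n$ vanishes. Take a subsequential limit $x$ of the normalized factors as that time is approached. Then $\Psi(x)\le\Delta$. Since $X_n=0$, the inequality $F\le2f$ at that time remains valid for every choice of the unit vector $x_n$. Move $x_n$ continuously to a coordinate vector, where $\Psi\ge1$. Along the way $\Psi=\Delta$, contradicting lowness. This proves the claim.

The TMac iterates lie on such a path. Move linearly to the block minimizer in $Z$, then to the least-squares minimizer in $X$, then to the minimizer in $Y$. By convexity in each block, $f$ does not increase. The least-squares minimizer in $X_n$ is a positive multiple of the update in (2), and it is nonzero by the claim. A continuous rescaling of $(X_n,Y_n)$ therefore reaches the next iterate without changing $f$. Thus $\Psi(x^k)<\Delta$ for all $k\ge T$.

For these $k$, (19) gives
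$$\frac{\langle x_n^k,u_n\rangle^2}{\|u_n\|^2}\le\frac{C\|x_n^k\|_1^2}I=\tilde O(\Delta).$$
The projection $\prod_n(\mathrm{Id}-P_n^k)$ annihilates $M^k$, so
$$\|M^k-M\|\ge\Big\|\prod_n(\mathrm{Id}-P_n^k)M\Big\|\ge(1-\tilde O(\Delta))\|M\|.$$
Also $\alpha_1\|(\mathrm{Id}-P_1^k)Z^k\|^2\le F(x^k,Z^k)\le\|B\|^2\le Cp\|M\|^2$. Hence
$$\|Z^k-M\|\ge\big(1-\tilde O(\Delta)-C\sqrt p\big)\|M\|.\tag{23}$$
For $k\le T$, Lemma 3.3 gives $\|M^k\|=\tilde O(\sqrt d)$. Both $\|M^k\|$ and $\|Z^k\|$ are then $O(\sqrt p)\|M\|$. This proves (i).

For (ii), minimize $F(x,Z)$ over feasible $Z$ and the compact set $\{\Psi\le\Delta\}$. Write $Z=sx^\circ+Z'$ with $Z'\perp x^\circ$. Then $\|Z'\|^2\le CF(x,Z)$, and (19) gives $|s|\sqrt{cp}\le\|B\|+\|Z'\|$. So the sublevel sets are compact, and the minimum is attained.

The minimum value is at most $F(x^T,Z^{T-1})$, so any minimizer has $\Psi(x)<\Delta$. Taking $X_n=x_n$ and $Y_n=x_n^\top Z_{(n)}$ gives a local minimizer of (1), because $2f\ge F$ at nearby triples. Its objective is positive by (20), since $\|B\|^2\ge cdI$. Its error obeys (23) by the same argument as above. ∎

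**Remark.** After iteration $T$, the proof uses only a continuous feasible path along which $f$ stays at or below its value at that iteration. Switching then to gradient flow, or to over-relaxed block updates with factors in $(0,2]$, does not lead to recovery either.

## 5. Discussions

For the tensors and the start studied here, any recovery guarantee for TMac that holds above a sample threshold must place that threshold at $I^{N-1}/\log^{C_*}I$ or higher. Throughout (4), the stationarity theorem of [12] cannot be upgraded to recovery. The ranking of TMac and square reshaping observed there at $I=20$ is reversed for large $I$ in rank one. The result is asymptotic and does not contradict those experiments.

The theorem concerns fixed ranks one, fixed weights, and order at least four. For $N=3$ the range (4) is empty. We have not treated higher ranks, the rank-adjusting schemes, dynamic weights or Gaussian tensor factors. We also have not proved that TMac succeeds from this start once $pI$ is large. The spurious minimizer in Theorem 2.1(ii) exists regardless of the start, but a different initialization may avoid it. The proof suggests correcting the diagonal of the Gram matrices at the start, as in [6, 11].
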